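\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\up}[1]{\overline{f}_{#1}}
\newcommand{\lo}[1]{\underline{f}_{\,#1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{frontmatter}
\title{Sublinear independence does not reduce the price of correlations for submodular functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Correlations among $n$ random elements can raise the expected value of a nonnegative monotone submodular function by a factor of at most $e/(e-1)$. We show that this factor remains asymptotically tight for $t$-wise independent elements if and only if $t=o(n)$. We also determine how the extreme expected values at different orders of independence can be related. In particular, for every $t$, the whole factor can occur between $t$-wise and $(t+1)$-wise independence. Finally, approximating the pairwise independent extension within any constant factor below $e/(e-1)$ requires exponentially many function evaluations.
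\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $N=\{1,\ldots,n\}$. Throughout, $f:2^N\to\mathbb{R}_+$ is monotone and submodular, that is, $f(S)\le f(S\cup\{i\})$ and
\begin{equation}\label{eq:sub}
f(S\cup\{i\})+f(S\cup\{j\})\ \ge\ f(S)+f(S\cup\{i,j\})
\end{equation}
for all $S\subseteq N$ and all distinct $i,j\notin S$. Given $\mb{x}\in[0,1]^n$ and an order $t\ge1$, the largest expected value of $f$ over $t$-wise independent distributions with marginals $\mb{x}$ is
\begin{equation}\label{eq:lp}
\begin{array}{rll}
\up{t}(\mb{x})=\max & \displaystyle\sum_{S\subseteq N}\theta(S)f(S)\\[2mm]
\mbox{s.t.} & \displaystyle\sum_{S\supseteq I}\theta(S)=\prod_{i\in I}x_i, & \forall I\subseteq N,\ 0\le|I|\le t,\\[2mm]
& \theta(S)\ge0, & \forall S\subseteq N.
\end{array}
\end{equation}
Write $\lo{t}(\mb{x})$ for the corresponding minimum, and $F(\mb{x})$ for the expected value under mutual independence. Then $\up1=f^+$ is the concave closure, $\up2=f^{++}$ is the pairwise independent extension, and
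\begin{equation}\label{eq:chain}
0\le\lo2\le\lo3\le\cdots\le F\le\cdots\le\up3\le\up2\le\up1\le\frac{e}{e-1}\,F.
\end{equation}
The last inequality is the correlation gap bound \cite{ADSY,CCPV}. The others follow from the definitions.

Ramachandra and Natarajan \cite{RN25} conjectured one further inequality, $\up1\le\frac43\up2$, and later disproved it \cite{RN26}. Ramachandra \cite{R26} then showed that $\up1/\up2$ can approach $e/(e-1)$. These results concern the first step of \eqref{eq:chain}, and they leave two questions open. How much independence is needed before $F$ has a better worst-case guarantee than it has with marginal information alone? Does an inequality of the conjectured kind hold further along the chain? We answer both.

For the first question, let $\overline\kappa(n,t)=\sup\up{t}(\mb{x})/F(\mb{x})$ and $\underline\kappa(n,t)=\inf\lo{t}(\mb{x})/F(\mb{x})$, taken over all instances $(f,\mb{x})$ on $n$ elements with $F(\mb{x})>0$.

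\begin{thm}\label{thm:linear}
(i) For every $\eps>0$ there are $c>0$ and $p\in(0,1)$ with the following property. For all sufficiently large $n$, some monotone submodular $f:2^N\to[0,1]$ satisfies, at $\mb{x}=(p,\ldots,p)$ and for all $1\le t\le cn$,
\[
\lo{t}(\mb{x})\le\eps,\qquad |F(\mb{x})-(1-1/e)|\le\eps,\qquad \up{t}(\mb{x})\ge1-\eps .
\]
(ii) For every sequence of orders $1\le t_n\le n$,
\[
\overline\kappa(n,t_n)\to\frac{e}{e-1}\quad\Longleftrightarrow\quad \frac{t_n}{n}\to0\quad\Longleftrightarrow\quad\underline\kappa(n,t_n)\to0 .
\]
\end{thm}

For the second question, we show that \eqref{eq:chain} is a complete description.

\begin{thm}\label{thm:profile}
Fix $\tau\ge2$. Over all $n$ and all instances $(f,\mb{x})$ with $F(\mb{x})>0$, the closure of the set of vectors
\[
\frac{1}{F(\mb{x})}\Big(\lo2(\mb{x}),\ldots,\lo\tau(\mb{x}),\ \up\tau(\mb{x}),\ldots,\up1(\mb{x})\Big)
\]
is the polytope
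\[
\Pi=\Big\{(b_2,\ldots,b_\tau,a_\tau,\ldots,a_1):\ 0\le b_2\le\cdots\le b_\tau\le1\le a_\tau\le\cdots\le a_1\le\frac{e}{e-1}\Big\}.
\]
In particular, $\sup\up{t}(\mb{x})/\up{t+1}(\mb{x})=e/(e-1)$ for every $t\ge1$.
\end{thm}

The same construction determines how well \eqref{eq:lp} can be approximated from function values. The case $t=2$ is the pairwise independent extension.

\begin{thm}\label{thm:oracle}
For every $1\le\rho<e/(e-1)$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le t\le cn$. Suppose a randomized algorithm is given $\mb{x}$ and a value oracle for $f$, and returns a number in $[\up{t}(\mb{x})/\rho,\ \up{t}(\mb{x})]$ with probability at least $2/3$. Then it makes more than $e^{cn}$ queries in the worst case.
\end{thm}

\section{A construction}
We start from the function $1-e^{-|S|/k}$, whose value is $1-1/e$ on every set of size $k$. We raise it to almost $1$ on one family of such sets, the \emph{peaks}, and lower it to almost $0$ on another, the \emph{valleys}. The families may be of any size, provided that their members are nearly disjoint.

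Fix $\eps\in(0,1/4]$ and put
\[
\delta=\frac\eps5,\qquad s_0=\frac{1+\ln(1/\eps)}{\delta},\qquad f_0(S)=\min\{1-\eps,\ 1-e^{-|S|/k}\}.
\]
We say that $S$ \emph{hits} a $k$-element set $A$ if $|S\cap A|>\delta k$.

\begin{lem}\label{lem:plant}
There is $\eta\in(0,\delta]$, depending only on $\eps$, with the following property. Let $k\ge1/\delta$, and let $\mathcal A$ be a family of $k$-element subsets of $N$, any two of which have at most $\eta k$ common elements. Label each member of $\mathcal A$ as a peak or a valley. Then there is a monotone submodular $f:2^N\to[0,1-\eps]$ such that:
\begin{enumerate}
\item[(a)] $f(A)=1-\eps$ for every peak $A$, and $f(A)\le\eps$ for every valley $A$;
\item[(b)] $f(S)\le f_0(S)+\eps$ if $S$ hits no peak, and $f(S)\ge f_0(S)-\eps$ if $S$ hits no valley;
\item[(c)] $f(S)=f_0(S)$ if $S$ hits no member of $\mathcal A$, or if $|S|\ge s_0k$.
\end{enumerate}
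\end{lem}

The proof begins with a function that would work if the members of $\mathcal A$ were disjoint. It can fail at elements that lie in several of the sets hit by $S$. There are so few of these elements that we can correct their marginal values while barely changing the function.

\begin{proof}
\emph{Step 1: two functions of one variable.}
Choose a smooth nondecreasing $\lambda:\mathbb{R}\to[0,1]$ that equals $0$ on $(-\infty,\delta]$ and $1$ on $[2\delta,\infty)$. Define $\phi_-$ and $\phi_+$ by $\phi_\pm(0)=0$ and
\[
\phi_-'(\xi)=-(1-\delta)\lambda(\xi/2),\qquad 1+\phi_+'(\xi)=\frac1{1+\phi_-(\xi)} .
\]
Since $\delta\le1+\phi_-\le1$ on $[0,1]$, both functions are smooth on a neighbourhood of $[0,1]$. Both vanish for $\xi\le2\delta$, and $\phi_-\le0\le\phi_+$. We have $\phi_-''\le0$ and $\phi_+''=-\phi_-'\cdot(1+\phi_+')^2$. Hence, on $[0,1]$,
\begin{equation}\label{eq:phi}
\delta\le1+\phi_\pm'\le1/\delta,\qquad \phi_\pm''\le(1-\delta)(1+\phi_\pm')^2 .
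\end{equation}
Also $1+\phi_-'=\delta$ on $[4\delta,1]$, which gives
\begin{equation}\label{eq:ends}
1+\phi_-(1)\le5\delta=\eps,\qquad
1+\phi_+(1)=\int_0^1\frac{d\xi}{1+\phi_-(\xi)}\ge\int_0^1\frac{-\phi_-'(\xi)\,d\xi}{1+\phi_-(\xi)}\ge\ln\frac1\eps .
\end{equation}
Put $\phi_A=\phi_+$ if $A$ is a peak and $\phi_A=\phi_-$ if $A$ is a valley.

\medskip\noindent\emph{Step 2: few sets matter at any point.}
For $\mb{y}\in[0,1]^n$ let
\[
s=\frac1k\sum_{i\in N}y_i,\qquad s_A=\frac1k\sum_{i\in A}y_i,\qquad Y=\{\mb{y}\in[0,1]^n: s\le s_0+1\}.
\]
Call $A\in\mathcal A$ \emph{active} at $\mb{y}$ if $s_A\ge\delta$. Call an element \emph{shared} if it lies in at least two active sets. Let $M=\lceil(s_0+2)/\delta\rceil$ and require $\eta\le\min\{\delta,M^{-2}\}$. For $r\le M$ distinct members $A_1,\ldots,A_r$ of $\mathcal A$, inclusion--exclusion gives
\begin{equation}\label{eq:few}
s_{A_1}+\cdots+s_{A_r}\le s+\binom r2\eta\le s+\frac12 .
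\end{equation}
Since $M\delta\ge s_0+2$, fewer than $M$ sets are active at any point of $Y$. At most $M^2\eta k$ elements are therefore shared.

\medskip\noindent\emph{Step 3: the corrections.}
For $i\in N$ define
\[
\pi_i=\prod_{A\ni i}\big(1+\phi_A'(s_A)\big),\qquad
\omega_i=\pi_i-1-\sum_{A\ni i}\phi_A'(s_A),\qquad
\chi_i=\sum_{\{A,B\}:\ i\in A\cap B}\lambda(s_A)\lambda(s_B),
\]
where the last sum is over unordered pairs of distinct members of $\mathcal A$. Write $\partial_i=k\,\partial/\partial y_i$. Thus $\partial_is=1$, and $\partial_is_A$ is the indicator of $i\in A$.

A set that is inactive at $\mb{y}\in Y$ has no effect on these expressions in a neighbourhood of $\mb{y}$. This has two consequences. First, each expression locally involves fewer than $M$ sets. So on $Y$ the functions $\pi_i,\omega_i,\chi_i$ and all their derivatives $\partial_j$ and $\partial_j\partial_l$ are bounded in absolute value by a constant $K$ that depends only on $\eps$. Moreover $\pi_i\ge\delta^M$. Second, $\omega_i$ and $\chi_i$ vanish in a neighbourhood of $\mb{y}$ unless $i$ is shared.

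Set
\[
W=\frac1k\sum_{l\in N}y_l\omega_l,\qquad Z=\frac1k\sum_{l\in N}y_l\chi_l,\qquad
L_0=s+\sum_{A\in\mathcal A}\phi_A(s_A),\qquad L=L_0+W-KZ^2 .
\]
In the rest of the proof, the constants in $O(\eta)$ depend only on $\eps$, and all estimates are uniform on $Y$. Locally, the sums defining $W$ and $Z$ have at most $M^2\eta k$ nonzero terms. The product rule gives
\[
W=O(\eta),\qquad\partial_iW=\omega_i+O(\eta),\qquad\partial_i\partial_jW=\partial_j\omega_i+\partial_i\omega_j+O(\eta),
\]
and the same holds with $(Z,\chi)$ in place of $(W,\omega)$. It follows that $Z^2$ and $\partial_i(Z^2)$ are $O(\eta)$, and that $\partial_i\partial_j(Z^2)=2\chi_i\chi_j+O(\eta)$. Since $\partial_iL_0+\omega_i=\pi_i$ identically, we obtain
\begin{align}
L&=L_0+O(\eta),\qquad \partial_iL=\pi_i+O(\eta),\label{eq:first}\\
\partial_i\partial_jL&=\partial_j\pi_i+\partial_i\omega_j-2K\chi_i\chi_j+O(\eta).\label{eq:second}
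\end{align}

\medskip\noindent\emph{Step 4: second derivatives.}
We claim that on $Y$,
\begin{equation}\label{eq:key}
\partial_i\partial_jL\le(1-\delta)\pi_i\pi_j+O(\eta).
\end{equation}
Call $A$ \emph{heavy} if $s_A\ge2\delta$. If each of $i$ and $j$ lies in at least two heavy sets, then $\chi_i\chi_j\ge1$. In this case \eqref{eq:second} is at most $K+K-2K+O(\eta)$, and \eqref{eq:key} holds.

Otherwise, by symmetry, we may assume that $j$ lies in at most one heavy set. For a set $A$ that is not heavy, $\phi_A$ vanishes near $s_A$. Hence $\omega_j$ vanishes near $\mb{y}$, and $\partial_i\omega_j=0$. Furthermore, the sum in
\[
\partial_j\pi_i=\pi_i\sum_{A\ni i,j}\frac{\phi_A''(s_A)}{1+\phi_A'(s_A)}
\]
has at most one nonzero term, and the denominator of that term equals $\pi_j$. By \eqref{eq:phi}, $\partial_j\pi_i\le(1-\delta)\pi_i\pi_j$. As $\chi_i\chi_j\ge0$, this proves \eqref{eq:key}.

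Recall that $\delta^M\le\pi_i\le K$. By \eqref{eq:first} and \eqref{eq:key}, we can fix $\eta$ so small, in terms of $\eps$ alone, that
\[
|L-L_0|\le\eps,\qquad\partial_iL>0,\qquad\partial_i\partial_jL\le\partial_iL\,\partial_jL\qquad\mbox{on }Y.
\]
Then $g=1-e^{-L}$ satisfies $\partial_ig>0$ and $\partial_i\partial_jg=e^{-L}(\partial_i\partial_jL-\partial_iL\,\partial_jL)\le0$ on $Y$. Since $L(\mb0)=0$, both $L$ and $g$ are nonnegative on $Y$.

\medskip\noindent\emph{Step 5: truncation.}
Only active sets contribute to $L_0$, and $\phi_A(s_A)\ge-(1-\delta)s_A$. So \eqref{eq:few} gives $L\ge\delta s-\frac12-\eps\ge\delta s-1$ on $Y$. In particular, $g\ge1-\eps$ at all points of $Y$ with $s\ge s_0$. Define
\[
f(S)=\begin{cases}\min\{1-\eps,\ g(\mb1_S)\}, & \mb1_S\in Y,\\ 1-\eps, & \mbox{otherwise.}\end{cases}
\]
If $|S|\ge s_0k$, then $f$ equals $1-\eps$ on $S$ and on all its supersets, so monotonicity and \eqref{eq:sub} hold at $S$. If $|S|<s_0k$, then the face of the cube between $\mb1_S$ and $\mb1_{S\cup\{i,j\}}$ lies in $Y$, because $k\ge2$. Integrating the inequalities of Step 4 shows that $g$ is monotone and submodular on this face. Taking the minimum with a constant preserves this pair of properties. Hence $f$ is monotone and submodular.

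For $|S|\ge s_0k$ we have $f(S)=f_0(S)=1-\eps$, so let $|S|<s_0k$ and $\mb{y}=\mb1_S$. If $S$ hits no peak, then $L\le s+\eps$. If $S$ hits no valley, then $L\ge s-\eps$. This proves (b), since $1-e^{-\xi}$ is increasing and $1$-Lipschitz for $\xi\ge0$. If $S$ hits at most one member of $\mathcal A$, then all $\omega_l$ and $\chi_l$ are zero, so $L=L_0$. This proves (c). Finally, a member $A$ of $\mathcal A$ hits only itself, because $\eta\le\delta$. Thus $L(\mb1_A)=1+\phi_A(1)$, and (a) follows from \eqref{eq:ends}.
\end{proof}

\section{Two examples}
Both examples use identical marginals $\mb{x}=(p,\ldots,p)$. Keep $\eps,\delta,s_0,\eta$ as above, and put
\[
\mu=pn,\qquad k=\lceil(1-\eps)\mu\rceil .
\]
We will always have $\mu\ge3/\eps^3$, so that $\mu/2\le k\le\mu$ and $k\ge1/\delta$. Call $S$ \emph{typical} if $\big||S|-\mu\big|\le\eps\mu$. By Chebyshev's inequality, a pairwise independent random set with marginals $\mb{x}$ is typical with probability at least $1-\eps/3$.

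\begin{lem}\label{lem:lists}
Let $\mathcal S^+$ and $\mathcal S^-$ be lists of subsets of $N$. Suppose that any two entries of the combined list have at most $\eta k$ common elements, and that at most an $\eps$ fraction of each list is not typical. Then Lemma~\ref{lem:plant} provides a function $f$, with at most $|\mathcal S^+|$ peaks and at most $|\mathcal S^-|$ valleys, such that:
\begin{enumerate}
\item[(a)] the average of $f$ is at least $1-2\eps$ over $\mathcal S^+$ and at most $6\eps$ over $\mathcal S^-$, whenever the list in question is nonempty;
\item[(b)] for every distribution with marginals $\mb{x}$,
\[
\E[f(S)]\le1-1/e+2\eps+\Pr(S\mbox{ hits a peak});
\]
\item[(c)] for every pairwise independent distribution with marginals $\mb{x}$,
\[
\E[f(S)]\ge1-1/e-2\eps-\Pr(S\mbox{ hits a valley}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Choose a $k$-element subset of every typical entry. Make it a peak if the entry is from $\mathcal S^+$, and a valley otherwise. The chosen sets are distinct, since they pairwise meet in at most $\eta k<k$ elements.

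A typical entry of $\mathcal S^+$ contains a peak and so has value $1-\eps$. A typical entry of $\mathcal S^-$ consists of a valley and at most $2\eps\mu\le4\eps k$ other elements. Singletons hit no set and so have value at most $1/k$. By subadditivity, such an entry has value at most $5\eps$. This gives (a).

For every distribution with marginals $\mb{x}$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E[f_0(S)]\le1-e^{-\mu/k}\le1-1/e+\eps .
\end{equation}
On typical sets $f_0\ge1-1/e$, so $\E[f_0(S)]\ge1-1/e-\eps$ under pairwise independence. Now (b) and (c) follow from Lemma~\ref{lem:plant}(b).
\end{proof}

\subsection{Independence of linear order}
We use Hoeffding's inequality \cite{Hoeffding} in the following form. A sum of $m$ independent $\{0,1\}$ variables exceeds its mean by more than $am$ with probability at most $e^{-2a^2m}$, and the same bound holds for the lower tail. These bounds also hold for $m$ draws without replacement.

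\begin{proof}[Proof of Theorem~\ref{thm:linear}(i)]
Fix a prime $q\ge\max\{4/\eta,\,2s_0/\delta\}$, and note that $q\ge1/\eps$. Put
\[
p=\frac1q,\qquad\beta=\frac1{2q^4},\qquad d=\Big\lfloor\frac{\beta n}{\ln q}\Big\rfloor .
\]
Choose $c\in(0,\beta]$ with $c\ln(eq/c)\le\beta/2$, and let $t=\lfloor cn\rfloor$. It suffices to treat this value of $t$.

For each $i\in N$, draw $v_i\in\F_q^d$ and $r_i^+,r_i^-\in\F_q$ uniformly and independently. Let $\mathcal S^\pm$ be the list of the sets
\[
S_z^\pm=\{i\in N:\ \langle z,v_i\rangle=r_i^\pm\},\qquad z\in\F_q^d .
\]
The combined list has at most $2e^{\beta n}$ entries. The size of each entry is binomial with parameters $(n,1/q)$. The size of the intersection of any two entries is binomial with parameters $(n,1/q^2)$. So a given entry fails to be typical with probability at most $2e^{-4\beta n}$, and a given intersection exceeds $2n/q^2$ with probability at most $e^{-4\beta n}$. Since $2n/q^2\le\eta k$, a union bound shows that the hypotheses of Lemma~\ref{lem:lists} hold with probability tending to one.

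The probability that some $t$ of the vectors $v_i$ are linearly dependent is at most
\[
\binom nt q^{t}q^{-d}\le(eq/c)^{cn}\,q\,e^{-\beta n}\le q\,e^{-\beta n/2}.
\]
For large $n$ we may thus fix an outcome in which Lemma~\ref{lem:lists} applies and any $t$ of the $v_i$ are linearly independent. Let $f$ be the resulting function.

First, take $z$ uniform in $\F_q^d$. Any $t$ of the values $\langle z,v_i\rangle$ are then independent and uniform, so the laws of $S_z^+$ and $S_z^-$ are feasible in \eqref{eq:lp}. Lemma~\ref{lem:lists}(a) gives
\[
\up t(\mb{x})\ge1-2\eps,\qquad\lo t(\mb{x})\le6\eps .
\]
Next, consider mutual independence. We have $p\le\delta/2$, $\delta\ge2/q$ and $k\ge n/(2q)$. So a given $k$-element set is hit with probability at most
\begin{equation}\label{eq:hit}
e^{-\delta^2k/2}\le e^{-n/q^3}\le e^{-4\beta n}.
\end{equation}
The probability of hitting any peak or valley is at most $2e^{-3\beta n}$. By Lemma~\ref{lem:lists}(b) and (c), $|F(\mb{x})-(1-1/e)|\le3\eps$ for large $n$. Replacing $\eps$ by $\eps/6$ completes the proof.
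\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Choose $\eps$ so small that $(1-2\eps)/\rho>1-1/e+\eps$. Take $f$, $\mb{x}$, $\beta$ and $c$ from the preceding proof. Let $f_\sigma$ be obtained from $f$ by a uniformly random permutation $\sigma$ of $N$. On the monotone submodular function $f_0$, a correct answer is at most $1-1/e+\eps$, by \eqref{eq:jensen}. On $f_\sigma$, a correct answer is at least $(1-2\eps)/\rho$. An algorithm as in the theorem must therefore distinguish $f_0$ from $f_\sigma$ with advantage at least $1/3$.

Fix a query $S$. If $|S|\ge s_0k$, then $f_\sigma(S)=f_0(S)$. Otherwise $|S|/n\le s_0/q\le\delta/2$, and $S$ hits a given permuted set with probability at most the bound in \eqref{eq:hit}. By Lemma~\ref{lem:plant}(c),
\[
\Pr_\sigma\big(f_\sigma(S)\ne f_0(S)\big)\le2e^{-3\beta n}.
\]
Fix the random bits of the algorithm, and apply this bound to each query that it makes on $f_0$. If there are at most $e^{cn}\le e^{\beta n}$ queries, then the runs on $f_0$ and $f_\sigma$ differ with probability at most $2e^{-2\beta n}$. For large $n$ this is less than $1/3$.
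\end{proof}

\subsection{A gap between consecutive orders}
We now use lists that are large enough to support $t$-wise independence, but so small that a $(t+1)$-wise independent set almost never hits one of their entries.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
By \eqref{eq:chain}, every attainable vector lies in $\Pi$.

The set of attainable vectors is convex. To see this, take two instances on disjoint ground sets, each scaled to have $F=1$, and form a convex combination of their functions. Restrictions and independent products of $t$-wise independent distributions are $t$-wise independent. So $\lo t$, $F$ and $\up t$ all combine linearly.

It remains to approximate the vertices of $\Pi$, which is a product of two simplices. Its vertices are indexed by $t^+\in\{0,\ldots,\tau\}$ and $t^-\in\{1,\ldots,\tau\}$:
\[
a_t=\begin{cases}e/(e-1),&t\le t^+,\\1,&t>t^+,\end{cases}\qquad
b_t=\begin{cases}0,&t\le t^-,\\1,&t>t^-.\end{cases}
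\]
Fix a vertex, and fix an integer $\mu\ge3/\eps^3$ so large that $\eta k\ge3\tau$. Let $q$ be a large prime, identify $N$ with $\F_q$, and put $p=\mu/q$. For each $i\in\F_q$, draw $\mu$-element subsets $B_i^+,B_i^-\subseteq\F_q$ uniformly and independently. Let $\mathcal S^\pm$ be the list of the sets
\[
S_P^\pm=\{i\in\F_q:\ P(i)\in B_i^\pm\},\qquad P\in\F_q[X],\quad\deg P<t^\pm,
\]
except that $\mathcal S^+$ is empty if $t^+=0$. The values of a uniformly random polynomial of degree less than $t$ are $t$-wise independent and uniform. So, for every choice of the $B_i^\pm$, a uniformly random entry of a nonempty list $\mathcal S^\pm$ is $t^\pm$-wise independent with marginals $\mb{x}$.

We check the hypotheses of Lemma~\ref{lem:lists}. Two distinct polynomials of degree less than $\tau$ agree at no more than $\tau-1$ points. Thus, for any two entries of the combined list, all but at most $\tau-1$ elements belong to both with probability at most $(\mu/q)^2$. These events are independent across elements. The probability that some two entries have $3\tau$ or more common elements is therefore at most
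\[
2q^{2\tau}\binom q{2\tau+1}\Big(\frac\mu q\Big)^{2(2\tau+1)}\le\frac{2\mu^{4\tau+2}}q .
\]
The size of each entry is binomial with parameters $(q,p)$, so it fails to be typical with probability at most $\eps/3$. By Markov's inequality, a given list has more than an $\eps$ fraction of such entries with probability at most $1/3$. For large $q$, some outcome therefore satisfies all the hypotheses. Let $f$ be the resulting function.

First, Lemma~\ref{lem:lists}(a) gives
\[
\up t(\mb{x})\ge1-2\eps\quad(1\le t\le t^+),\qquad\lo t(\mb{x})\le6\eps\quad(1\le t\le t^-).
\]
Next, a set that hits a peak contains at least $t^++1$ of its elements, because $\delta k\ge3\tau$. Under any $(t^++1)$-wise independent distribution with marginals $\mb{x}$,
\[
\Pr(S\mbox{ hits a peak})\le q^{t^+}\binom k{t^++1}\Big(\frac\mu q\Big)^{t^++1}\le\frac{\mu^{2\tau+2}}q .
\]
The same bound holds for valleys under $(t^-+1)$-wise independence. For large $q$, Lemma~\ref{lem:lists}(b) and (c) give
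\[
\up t(\mb{x})\le1-1/e+3\eps\quad(t>t^+),\qquad\lo t(\mb{x})\ge1-1/e-3\eps\quad(t>t^-).
\]
Taking $t=\tau+1$ shows that $|F(\mb{x})-(1-1/e)|\le3\eps$. Combining these bounds with $\lo t\le F\le\up t$ and $0\le f\le1$, we see that the normalized vector tends to the chosen vertex as $\eps\to0$.
\end{proof}

\section{A converse}
Once $t$ is a fixed fraction of $n$, both worst-case ratios improve.

\begin{lem}\label{lem:converse}
Let $r\ge2$ be an integer, and let $\zeta$ be the probability that a binomial variable with parameters $(n,1/r)$ exceeds $t$. For every instance $(f,\mb{x})$,
\[
F(\mb{x})\ge\big(1-(1-1/r)^r\big)(1-r\zeta)\,\up t(\mb{x})\qquad\mbox{and}\qquad\lo t(\mb{x})\ge\frac{F(\mb{x})}{\lceil n/t\rceil}.
\]
\end{lem}

\begin{proof}
Let $S$ be distributed according to an optimal solution of \eqref{eq:lp}, and put $v=\up t(\mb{x})$. Let $R$ have mutually independent elements with marginals $\mb{x}$. Independently of $S$ and $R$, colour the elements uniformly at random with $r$ colours, and let $B$ be the first colour class.

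Fix $T\subseteq N$. The function $h(X)=f(T\cup X)-f(T)$ is subadditive and satisfies $0\le h(X)\le f(X)$. By symmetry of the colours,
\[
\E[h(S\cap B)]\ge\frac1r\,\E[h(S)]\ge\frac{v-f(T)}r .
\]
Given any $B$ with $|B|\le t$, the sets $S\cap B$ and $R\cap B$ have the same law. The event $|B|>t$ contributes at most $\zeta v$ to the left-hand side. Hence, with $v'=(1-r\zeta)v$,
\[
\E[f(T\cup(R\cap B))]-f(T)\ge\frac{v'-f(T)}r .
\]
Let $u_l$ be the expected value of $f$ on the union of $l$ independent copies of $R\cap B$. Then $u_0\ge0$ and $v'-u_{l+1}\le(1-1/r)(v'-u_l)$, so $u_r\ge(1-(1-1/r)^r)v'$. The union of $r$ copies has mutually independent elements with marginals $1-(1-x_i/r)^r\le x_i$. By monotonicity $F(\mb{x})\ge u_r$, which proves the first bound.

For the second bound, partition $N$ into $\lceil n/t\rceil$ blocks of size at most $t$. By subadditivity, some block $C$ has $\E[f(R\cap C)]\ge F(\mb{x})/\lceil n/t\rceil$. Every $t$-wise independent $S$ with marginals $\mb{x}$ satisfies $\E[f(S)]\ge\E[f(S\cap C)]=\E[f(R\cap C)]$.
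\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(ii)]
If $t_n/n\to0$, both limits follow from part (i) and \eqref{eq:chain}. Otherwise, there is $\gamma>0$ with $t_n\ge\gamma n$ along a subsequence. Fix an integer $r>1/\gamma$. Along this subsequence $\zeta\to0$, so Lemma~\ref{lem:converse} gives
\[
\limsup\overline\kappa(n,t_n)\le\frac1{1-(1-1/r)^r}<\frac e{e-1},\qquad\underline\kappa(n,t_n)\ge\frac1r .\qedhere
\]
\end{proof}

\section{Remarks}
The closest earlier construction is the multi-peak submodular function of Dobzinski and Vondr\'ak \cite{DV}, from which we take the idea of raising a symmetric function on exponentially many nearly disjoint sets. In their function each set is close to at most one peak, and on our lists it leads to the ratio $4/3$. Lemma~\ref{lem:plant} lets many peaks and valleys act at once, which is how it reaches $e/(e-1)$. For disjoint peaks, the function $1-e^{-L_0}$ is a smoothed form of the product $1-\prod_A(1-s_A)$ used in \cite{FV,MSV}. Flattening such a function near a symmetric point and hiding it by a random permutation is the method of \cite{MSV,Vondrak}. Austrin \cite{Austrin} used linear programming to find small nonmonotone submodular functions that are large on a pairwise independent distribution. The sample spaces of Section 3 are based on the classical linear and polynomial constructions \cite{ABI,Joffe}, and the proof of Lemma~\ref{lem:converse} adapts the usual incremental proof of the correlation gap bound \cite{CCPV}.

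It was already known that limited independence can \emph{lower} a submodular function by an unbounded factor. See \cite{DKP} for matroid rank functions under pairwise independence, \cite{CUV} for nonmonotone functions under higher orders, and \cite{BH} for matroids with small rank on a large prescribed family of sets. The main new points here are the tight ratio on the upper side, its exact range of validity, and the fact that the two sides can be prescribed together. For $t=2$ the upper ratio is already attained in the limit by $\min\{|S|,1\}$ with marginals $1/n$ \cite{RN23}. Table~\ref{tab:status} summarizes the upper side.

\begin{table}[htbp]
\caption{Worst-case ratios for monotone submodular functions as $n\to\infty$.}
\label{tab:status}
\begin{center}
\begin{tabular}{llll}
Ratio & Order & Worst case & References\\ \hline
$f^+/F$ & & $e/(e-1)$ & \cite{ADSY,CCPV}\\
$f^{++}/F$ & & $e/(e-1)$ & \cite{RN23}\\
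$f^+/f^{++}$ & & $e/(e-1)$ & \cite{R26}\\
$\up t/\up{t+1}$ & every fixed $t$ & $e/(e-1)$ & Theorem~\ref{thm:profile}\\
$\up t/F$ & $t=o(n)$ & $e/(e-1)$ & Theorem~\ref{thm:linear}\\
$\up t/F$ & $t\ge\gamma n$, fixed $\gamma>0$ & less than $e/(e-1)$ & Theorem~\ref{thm:linear}
\end{tabular}
\end{center}
\end{table}

The examples in \cite{R26,RN26} are coverage functions, and this class cannot give Theorem~\ref{thm:linear}. Suppose the elements covering a feature have total marginal probability $\ell$. Under mutual independence the feature is covered with probability at least $1-e^{-\ell}$. By the Bonferroni inequalities, as in \cite{EGLNV}, $t$-wise independence raises this probability by at most $\min\{\ell^t/t!,\,e^{-\ell}\}$. So coverage functions satisfy $\up t\le(1+e^{-\Omega(t)})F$, uniformly in $n$.

The counterexample in \cite{RN26} is certified by a quadratic polynomial that lies above $f$. More generally, linear programming duality shows that $\up t(\mb{x})$ is the least value of $Q(\mb{x})$ over multilinear polynomials $Q$ of degree at most $t$ with $Q(\mb1_S)\ge f(S)$ for all $S$. For the function in Theorem~\ref{thm:linear}(i), no such polynomial of degree at most $cn$ improves on the constant $1$ by more than $\eps$.

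The factor in Theorem~\ref{thm:oracle} is best possible. Let $R$ have mutually independent elements with marginals $\mb{x}$, and let $R_i=R\cap\{1,\ldots,i-1\}$. The random variable $f(\emptyset)+\sum_ix_i\,[f(R_i\cup\{i\})-f(R_i)]$ has mean $F(\mb{x})$ and lies in $[0,(n+1)F(\mb{x})]$. Polynomially many samples therefore estimate $F(\mb{x})$ to any fixed relative accuracy. By \eqref{eq:chain}, this approximates $\up t(\mb{x})$ within any constant factor above $e/(e-1)$.

Our examples use marginals that tend to zero with $\eps$, since the peaks must be nearly disjoint. We have not determined the worst case of $\up t/F$ for fixed marginals such as $x_i=1/2$. For nonmonotone functions, that case is tied to the hardness question raised in \cite{Austrin}. We also do not know the exact limiting behaviour of $\overline\kappa(n,\lfloor\gamma n\rfloor)$ for fixed $\gamma$, or whether $\up t/F$ tends to one as $t$ grows, uniformly over matroid rank functions.

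\end{document}
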